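# The Path Length of Doubly Smoothed Policy Iteration: A Doubly Exponential Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Doubly smoothed policy iteration, introduced by Nanda and Chen, modifies policy iteration in two ways: it averages past $Q$-functions, and it regularizes the greedy step. We ask how far its policies travel. For the unregularized method, dual-averaged policy iteration, this amounts to counting the policies visited, and we find a sharp threshold. Let $t_k\to\infty$ be the total averaging weight after $k$ iterations. If $t_{k+1}=t_k^{1+o(1)}$, then for every discount factor the method visits more than $2^{n-2}$ policies on some MDP with $n$ states and two actions. If $t_{k+1}\ge t_k^{1+c}$ for some $c>0$, then the number of policies is polynomial in the numbers of states and actions and in the effective horizon. In particular, the strongly polynomial termination bound stated by Nanda and Chen for constant stepsizes is false, even if only iterations that change the policy are counted.

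The second smoothing removes this behavior. For a fixed discount factor, natural policy gradient with geometrically increasing stepsizes follows a path of polynomial length, provided that the logarithm of its initial stepsize is polynomially bounded. This condition is also necessary.

## 1 Introduction

Policy iteration (PI) (Howard, 1960) solves a discounted Markov decision process (MDP) by alternating policy evaluation with greedy improvement. Besides converging geometrically, it has a combinatorial guarantee. With $n$ states, $m$ actions, and effective horizon $H=(1-\gamma)^{-1}$, it visits $\mathcal O(nmH\log(2H))$ policies, whatever the rewards and transition probabilities (Ye, 2011; Hansen et al., 2013; Scherrer, 2016).

Nanda and Chen (2026) placed PI and natural policy gradient (NPG) (Kakade, 2001) in one family, *doubly smoothed policy iteration* (DSPI). Its members keep a running average of past $Q$-functions, with stepsizes $\beta_k$, and take a regularized greedy step with respect to that average. Entropy regularization gives NPG. No regularization gives *dual-averaged PI*, which becomes PI when $\beta_k\equiv1$. They showed that the family inherits monotonic improvement from PI and, for constant stepsizes, geometric convergence.

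These properties concern values, and they say little about the route that the policies take. In this paper, we ask how long that route can be and how each smoothing affects it. We measure the *path length* in total variation. For dual-averaged PI, it counts the policy changes, and hence the policy evaluations that must be carried out. Our contributions are as follows.

- **A Doubly Exponential Threshold.** Let $t_k=\prod_{j=1}^k(1-\beta_j)^{-1}\to\infty$, and fix any discount factor.
  - If $\log t_{k+1}/\log t_k\to1$, dual-averaged PI can visit more than a quarter of all deterministic policies of a two-action MDP (cf. Theorem 4.1). This covers uniform averaging, every constant stepsize $\beta<1$, and even $\beta_k=1-\exp(-\exp(k^{0.99}))$.
  - If $\liminf\log t_{k+1}/\log t_k>1$, it visits polynomially many policies on every MDP (cf. Theorem 4.2). An example is $\beta_k=1-\exp(-1.01^k)$.

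- **The Effect of Regularization.** For fixed $\beta$ and $\gamma$, the path length of NPG with initial stepsize $\alpha_0$ is $\mathcal O(n^2m^2+nm\log(1+\alpha_0))$. For large $\alpha_0$, it can be $\Omega(\min\{2^n,\log\alpha_0/(\log\log\alpha_0)^2\})$ (cf. Theorem 4.4).

### 1.1 Related Literature

**Policy Iteration.** Exponential lower bounds for Howard's rule use undiscounted criteria or a discount factor tending to one (Fearnley, 2010; Hollanders et al., 2012; Zhong and Ye, 2026). Melekopoglou and Condon (1994) gave exponential examples for rules that switch one state at a time. Our lower bound holds at every discount factor, for a rule that updates all states greedily. The last step of our upper bound is the action-elimination argument of Ye (2011), in the form given by Scherrer (2016).

**Smoothed and Averaged Methods.** Value iteration and modified PI can need arbitrarily many iterations on MDPs of fixed size (Feinberg and Huang, 2014; Feinberg et al., 2014), and Proposition 3.1 is an example of the same kind. The only earlier combinatorial bound for dual-averaged PI that we know of is the one in Nanda and Chen (2026, Section 4.3), which we refute. Their convergence rates are unaffected. Ju and Lan (2024) obtain a strongly polynomial mirror descent method using stepsizes that depend on the advantage gap. Analyses of NPG such as Agarwal et al. (2021) and Johnson et al. (2023) bound the optimality gap. We know of no earlier bound on its path length under geometric stepsizes.

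**Sources of the Techniques.** The recursion of minima and scaled sums in our lower bound is the one Allamigeon et al. (2018) devised for interior point methods. Kaul and Végh (2026) simplified its analysis and embedded it in an MDP whose discount factor is extremely close to one. We show that averaging carries out this recursion on accumulated costs, at any discount factor. Lemma 6.1 is a nonlinear counterpart of a lemma of Goemans used to analyze the discrete Newton method (see Radzik, 1998). Its proof uses the pigeonhole method of Strassen (1974).

## 2 Background

Consider an MDP $(\mathcal S,\mathcal A,p,\mathcal R,\gamma)$ with $n=|\mathcal S|$, $m=|\mathcal A|\ge2$, rewards in $[0,1]$, and $\gamma\in(0,1)$. We write $H=(1-\gamma)^{-1}$. The functions $V^\pi$, $Q^\pi$, $V^*$, and $Q^*$ have their usual meanings, and $Q(s)$ is the vector $(Q(s,a))_{a\in\mathcal A}$. Vector inequalities are componentwise.

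### 2.1 Doubly Smoothed Policy Iteration

Let $\nu$ be a bounded, non-negative, concave function on the simplex $\Delta(\mathcal A)$, and let $\tau\ge0$. Throughout, $\beta_0=1$ and $\beta_k\in(0,1)$ for $k\ge1$. Define
$$t_k=\prod_{j=1}^k(1-\beta_j)^{-1},\qquad w_0=t_0=1,\qquad w_k=t_k-t_{k-1}.$$
The running average $\bar Q_{k+1}=(1-\beta_k)\bar Q_k+\beta_kQ^{\pi_k}$ equals $t_k^{-1}\sum_{j\le k}w_jQ^{\pi_j}$. DSPI starts from $\pi_0(s)\in\arg\max_\mu\nu(\mu)$ and sets
$$\pi_{k+1}(s)\in\arg\max_{\mu\in\Delta(\mathcal A)}\Big\{\mu^\top\sum_{j=0}^kw_jQ^{\pi_j}(s)+\tau\nu(\mu)\Big\},\quad\forall\,s\in\mathcal S.\tag{1}$$
Note that $t_k\to\infty$ exactly when $\sum_k\beta_k=\infty$.

**Dual-Averaged Policy Iteration.** Here $\nu\equiv0$, all policies are deterministic, $\pi_0$ is arbitrary, and ties are broken by a fixed order on the actions. Since PI is Newton's method for the Bellman equation (Puterman and Brumelle, 1979), dual-averaged PI is the damped Newton method with damping factors $\beta_k$.

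**Natural Policy Gradient.** Here $\nu$ is the Shannon entropy, $\tau=1/\alpha_0$, and the NPG stepsizes are $\alpha_k=\alpha_0w_k$. Thus $\pi_0$ is uniform and $\pi_{k+1}(a\mid s)\propto\pi_k(a\mid s)\exp(\alpha_kQ^{\pi_k}(s,a))$.

### 2.2 Monotonic Improvement

The first assertion below is the monotonic improvement property of Nanda and Chen (2026). We include a proof because we also need the second.

**Lemma 2.1.** *DSPI satisfies $V^{\pi_k}\le V^{\pi_{k+1}}$ and $Q^{\pi_k}\le Q^{\pi_{k+1}}$ for all $k\ge0$. For dual-averaged PI and $k\ge1$, $\pi_{k+1}\ne\pi_k$ implies $V^{\pi_{k+1}}\ne V^{\pi_k}$.*

*Proof.* Compare $\pi_k(s)$ and $\pi_{k+1}(s)$ in each of the two maximization problems that define them. Adding the two inequalities gives
$$(\pi_{k+1}(s)-\pi_k(s))^\top Q^{\pi_k}(s)\ge0,\quad\forall\,s\in\mathcal S.$$
By the policy improvement theorem, $V^{\pi_{k+1}}(s)-V^{\pi_k}(s)$ is at least the left-hand side. This proves the first assertion.

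For dual-averaged PI and $k\ge1$, the displayed inequality is strict wherever the two policies differ. Otherwise, the same two actions would be tied in both problems, and the ties would have been broken in opposite ways. ∎

## 3 Path Length

The *path length* of a run of DSPI is
$$\mathsf L=\sum_{k=0}^\infty\max_{s\in\mathcal S}\tfrac12\|\pi_{k+1}(s)-\pi_k(s)\|_1.$$
For dual-averaged PI, $\mathsf L$ is the number of policy changes. By Lemma 2.1, a policy never recurs once it has been left, so exactly $\mathsf L+1$ distinct policies are visited. An iteration that keeps the policy can reuse its $Q$-function. Hence $\mathsf L+1$ is also the number of policy evaluations needed.

Counting iterations instead cannot distinguish between schedules, as the next result shows.

**Proposition 3.1.** *For every $\gamma$, every schedule, and every $K$, there are an MDP with three states and two actions and an initial policy for which the iterates $\pi_0,\dots,\pi_K$ of dual-averaged PI are all suboptimal.*

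*Proof.* Call $1-\mathcal R(s,a)$ the cost of an action. The state $\bot$ is absorbing and has zero cost. At state $0$, the two actions cost $1$ and $0$, and both lead to $\bot$. At state $1$, the first action costs $\gamma\delta$ and leads to $\bot$, while the second is free and leads to state $0$. The second action is the unique optimal one at both states.

Let $\pi_0$ take the first action everywhere. From $\pi_1$ onward, state $0$ takes its free action. The weighted totals of the costs-to-go of the two actions at state $1$ are therefore $\gamma\delta t_k$ and $\gamma$. Hence $\pi_{k+1}$ is suboptimal whenever $\delta t_k<1$. Choose $0<\delta<1/t_K$. ∎

**Remark.** For $\beta_k\equiv\beta$, Nanda and Chen (2026, Section 4.3) state that an optimal policy is reached within $n(m-1)\lceil\beta^{-1}H\log(2H)\rceil$ iterations. With $\beta=\gamma=1/2$, this number is $18$ for the MDP above, yet $\pi_{100}$ is suboptimal when $\delta=2^{-100}$. Their elimination argument uses the identity $\bar Q_1=Q^{\pi_0}$. It cannot be repeated at later iterations, where the average still contains older $Q$-functions.

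The example only makes the algorithm wait, so the stated bound might still hold for the number of policy changes. We next show that it fails for that quantity too.

## 4 Analysis

Section 4.1 gives the lower and upper bounds for dual-averaged PI, and Section 4.2 treats NPG.

### 4.1 Path Length of Dual-Averaged Policy Iteration

Define
$$\Lambda_K=1+\sum_{j=1}^K\frac{\beta_j}{1-\beta_j}=1+\sum_{j=1}^K\frac{w_j}{t_{j-1}}.$$
The following lower bound is proved in Section 5.

**Theorem 4.1.** *Let $\gamma\in(0,1)$ and $\ell\ge1$.*

1. *If $t_K>(2\Lambda_K)^{\ell2^{\ell+1}}$ for some $K$, then there are an MDP with $\ell+2$ states, two actions, and discount factor $\gamma$, and an initial policy, for which dual-averaged PI has $\mathsf L\ge2^\ell$.*
2. *Such a $K$ exists if $t_k\to\infty$ and $\limsup_k\log t_{k+1}/\log t_k<1+(\ell2^{\ell+1})^{-1}$.*

**Remark.** The MDP is acyclic apart from one absorbing state, so PI solves it within $\ell+1$ iterations. Its data have exponentially many bits. The theorem therefore rules out a strongly polynomial bound, and it is consistent with geometric convergence.

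The following upper bound is proved in Section 6.

**Theorem 4.2.** *Let $c\in(0,1]$. Suppose that $t_{k_0}\ge2$ and $t_{k+1}\ge t_k^{1+c}$ for all $k\ge k_0$. Then, on every MDP and from every initial policy, dual-averaged PI satisfies*
$$\mathsf L\le k_0+\mathcal O\big(n^4m^4(H+c^{-1})\log(nmH/c)\big),$$
*where the implied constant is absolute.*

Together, the two theorems locate the threshold.

**Corollary 4.3.** *Fix $\gamma\in(0,1)$ and a schedule with $\sum_k\beta_k=\infty$. Let $\mathsf L^*(n,m)$ be the largest path length of dual-averaged PI over all initial policies and all MDPs with $n$ states, $m$ actions, and discount factor $\gamma$.*

1. *If $\log t_{k+1}/\log t_k\to1$, then $2^{n-2}\le\mathsf L^*(n,2)<2^n$ for all $n\ge3$.*
2. *If $\liminf_k\log t_{k+1}/\log t_k>1$, then $\mathsf L^*(n,m)$ is bounded by a polynomial in $n$ and $m$.*

**Remark.** The dependence on $c$ in Theorem 4.2 is optimal up to logarithmic factors. For $t_1=2$, $t_{k+1}=t_k^{1+c}$, and small $c$, Theorem 4.1 gives $\mathsf L=\Omega(c^{-1}/\log c^{-1})$ with $\mathcal O(\log c^{-1})$ states.

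### 4.2 Path Length of Natural Policy Gradient

Constant stepsizes $\beta_k\equiv\beta$ lie on the exponential side of the threshold. With entropy regularization, the same averaging gives a short path. The following theorem is proved in Appendix B.

**Theorem 4.4.** *Consider NPG with $\alpha_0>0$ and $\alpha_k=\alpha_0\beta(1-\beta)^{-k}$ for $k\ge1$, where $\beta\in(0,1)$.*

1. *On every MDP,*
$$\mathsf L=\mathcal O\left(\frac{n^2m^2H^2\log(2H)}{\beta(1-\beta)}+\frac{nmH}{\beta}\log(1+\alpha_0)\right).$$
2. *There is a constant $C=C(\beta,\gamma)$ with the following property. For every $\ell\ge1$, some MDP with $\ell+3$ states, two actions, and discount factor $\gamma$ has $\mathsf L\ge(2^\ell-1)/2$ whenever $\log\alpha_0\ge C\ell^22^\ell$.*

For the choice $\alpha_0=\log m$ of Nanda and Chen (2026), the path length is thus polynomial in $n$, $m$, and $H$, with no dependence on action gaps.

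## 5 Proof of Theorem 4.1

The proof has three steps. We first show that the cost accumulated at a state is comparable to the smaller of the totals of its two actions. We then analyze a recursion of minima and sums. Finally, we build an MDP whose accumulated costs obey that recursion.

Fix $K$, write $\Lambda=\Lambda_K$, and consider only indices $k\le K$. Note that $t_k/t_{k-1}\le\Lambda$. The *total* of a sequence $y$ is $Y(k)=\sum_{j\le k}w_jy(j)$. For $A\ge1$, we call a non-negative sequence *$A$-tame* if
$$t_{k-1}y(k)\le AY(k-1),\quad\forall\,1\le k\le K.$$
Non-negative constants are $1$-tame, and non-negative combinations of $A$-tame sequences are $A$-tame.

The first lemma uses a standard follow-the-leader telescoping argument (cf. Kalai and Vempala, 2005). We allow a regularizer for later use in Appendix B.

**Lemma 5.1.** *Let $q(k)\in\mathbb R^2$ have $A$-tame coordinates. Let $C(k)$ be its total, and let $C_{\min}(k)$ be the smaller coordinate of $C(k)$. Let $\mu_0$ be any distribution on the two coordinates, and let $\mu_{k+1}$ minimize $\mu^\top C(k)-\psi(\mu)$, where $0\le\psi\le\epsilon$. Then, with $y(k)=\mu_k^\top q(k)$,*

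1. *$\mu_{k+1}^\top C(k)\le C_{\min}(k)+\epsilon$;*
2. *$t_{k-1}y(k)\le A(C_{\min}(k-1)+\epsilon)$ for $k\ge1$;*
3. *$C_{\min}(k)-C_{\min}(0)-\epsilon\le Y(k)-y(0)\le A(\Lambda-1)(C_{\min}(k)+\epsilon)$.*

*Proof.* Let $\Phi_k=\min_\mu\{\mu^\top C(k)-\psi(\mu)\}$. Then $C_{\min}(k)-\epsilon\le\Phi_k\le C_{\min}(k)$, which gives part 1. Tameness gives $t_{k-1}y(k)\le A\mu_k^\top C(k-1)$, so part 2 follows.

Multiply part 2 by $w_k/t_{k-1}$ and sum. Since $C_{\min}$ is non-decreasing, this gives the upper bound in part 3. For the lower bound, sum the inequalities
$$\Phi_j\le\mu_j^\top C(j)-\psi(\mu_j)=\Phi_{j-1}+w_jy(j),\quad1\le j\le k.\qquad∎$$

The second lemma is a version of the recursion of Allamigeon et al. (2018) that tolerates multiplicative errors.

**Lemma 5.2.** *For every $\sigma\in\{\pm1\}^\ell$, there is an $x_\sigma\in(0,2^{\ell+1})$ with the following property. Let $\lambda>1$ and $\kappa\ge2$, and let positive numbers $U_i,G_i$ satisfy*
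$$G_i=\lambda^{-2^{\ell-i}}\,\frac{U_{i-1}+G_{i-1}}2,\qquad\frac12\le\frac{U_i}{\min\{U_{i-1},G_{i-1}\}}\le\frac\kappa2,\qquad1\le i\le\ell.$$
*Then $\zeta_i=\log_\lambda(G_i/U_i)$ satisfies*
$$\sigma_i\zeta_{i-1}\ge1-|\zeta_0+2^\ell-x_\sigma|-(\ell-1)\log_\lambda\kappa,\qquad1\le i\le\ell.$$

*Proof.* Set $z_\ell=0$ and $z_{i-1}=\sigma_i(z_i+2^{\ell-i})$. Backward induction gives $|z_i|\le2^{\ell-i}-1$. Hence $\sigma_iz_{i-1}\ge1$ and $z_i=|z_{i-1}|-2^{\ell-i}$. Put $x_\sigma=z_0+2^\ell$.

The average of two positive numbers lies between half of their maximum and their maximum. The hypotheses therefore imply
$$\big|\zeta_i-(|\zeta_{i-1}|-2^{\ell-i})\big|\le\log_\lambda\kappa.$$
By induction, $|\zeta_i-z_i|\le|\zeta_0-z_0|+i\log_\lambda\kappa$, and the claim follows. ∎

**Describing an MDP by Costs.** Take states $0,\dots,\ell$ and an absorbing state $\bot$ with reward $1$. Let $u_i=\gamma^{-i}(H-V^\pi(i))$ be the normalized cost-to-go of state $i$. Call an expression $b+\sum_{j<i}p_ju_j$ *admissible* at state $i$ if $b\in[0,1]$, $p_j\ge0$, and $\sum_jp_j\le1$.

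Given such an expression, consider the action with reward $1-\gamma^ib$ that moves to each $j<i$ with probability $\gamma^{i-j-1}p_j$, and otherwise moves to $\bot$. For every policy, this action $a$ satisfies
$$\gamma^{-i}(H-Q^\pi(i,a))=b+\sum_{j<i}p_ju_j.$$
We may therefore specify an MDP by giving two admissible expressions at each state.

*Proof of Theorem 4.1.* (1) Let $\kappa=2\Lambda$, and choose a rational $\lambda>\kappa^\ell$ with $\lambda^{2^{\ell+1}}\le t_K$. Define the expressions
$$g_0=\lambda^{-2^\ell},\qquad g_i=\lambda^{-2^{\ell-i}}\,\frac{u_{i-1}+g_{i-1}}2,\quad1\le i\le\ell.\tag{2}$$
State $0$ chooses between the constants $1$ and $0$. Each state $i\ge1$ chooses between $u_{i-1}$ and $g_{i-1}$. All these expressions are admissible. The policy $\pi_0$ takes the action of cost $1$ at state $0$. At states $1,\dots,\ell$ in turn, it takes a cheapest action given its earlier choices.

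Let $u_i(k)$ and $g_i(k)$ be the values under $\pi_k$, with totals $U_i(k)$ and $G_i(k)$. By (1), $\pi_{k+1}$ takes an action with the smaller total at every state. In particular, $u_0=(1,0,0,\dots)$. Hence $u_0$ and $g_0$ are $1$-tame, $U_0(k)=1$, and $G_0(k)=\lambda^{-2^\ell}t_k$.

Suppose that $u_{i-1}$ and $g_{i-1}$ are $1$-tame. Apply Lemma 5.1 at state $i$, with $\epsilon=0$ and $y(0)=C_{\min}(0)$. Part 3 gives
$$\min\{U_{i-1}(k),G_{i-1}(k)\}\le U_i(k)\le\Lambda\min\{U_{i-1}(k),G_{i-1}(k)\}.$$
Part 2 and the left inequality show that $u_i$ is $1$-tame, and $g_i$ is $1$-tame by (2). By induction, the hypotheses of Lemma 5.2 hold at every $k\le K$, with $\zeta_0+2^\ell=\log_\lambda t_k$.

Given $\sigma$, let $k$ be the first index with $t_k\ge\lambda^{x_\sigma}$. Then $1\le k\le K$ and $|\log_\lambda t_k-x_\sigma|\le\log_\lambda\Lambda$. Lemma 5.2 gives
$$\sigma_i\zeta_{i-1}\ge1-\ell\log_\lambda\kappa>0,\qquad1\le i\le\ell.$$
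Thus $\pi_{k+1}$ takes $u_{i-1}$ at state $i$ if $\sigma_i=1$, and takes $g_{i-1}$ if $\sigma_i=-1$. All $2^\ell$ combinations of actions at states $1,\dots,\ell$ therefore occur among $\pi_1,\dots,\pi_{K+1}$. These policies all differ from $\pi_0$ at state $0$, so $\mathsf L\ge2^\ell$.

(2) Write the limit superior as $1+c$, and let $r_j=t_j/t_{j-1}$. Since $r-1\le r\log r$,
$$\Lambda_K\le1+\Big(\max_{j\le K}r_j\Big)\log t_K.$$
For any $c'>c$, we have $r_j\le t_{j-1}^{c'}$ for all large $j$. As $t_K\to\infty$, it follows that
$$\limsup_{K\to\infty}\frac{\log(2\Lambda_K)}{\log t_K}\le c<\frac1{\ell2^{\ell+1}}.\qquad∎$$

## 6 Proof of Theorem 4.2

The proof again has three steps. We first show that the action gaps of an MDP occupy few scales, so that at all but polynomially many iterations no ratio of gaps matches the scale of the weights. We then derive a contractive recursion for these iterations. Finally, we eliminate actions.

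A *gap* is a positive number of the form $Q^\pi(s,b)-Q^\pi(s,a)$ with $\pi$ deterministic. Let $\mathcal Y$ be the set of ratios of two gaps that are at least $2$, and let $N=nm(n+1)$. The following lemma is proved in Appendix A.

**Lemma 6.1.** *There is an integer $B=B(n,m)\ge2$ with $\log B=\mathcal O(N\log(nm))$ such that, for every MDP, $\mathcal Y$ is covered by at most $N+1$ intervals of the form $[y,y^B]$ with $y\ge2$.*

Fix such a cover. Call an iteration $k$ *quiet* if $k>k_0$, $t_{k-1}^{c/2}\ge16H$, and $[t_{k-1}^{c/2},t_k^2]$ meets no interval of the cover. A *window* is a maximal run of consecutive quiet iterations.

**Lemma 6.2.** *There are at most $N+2$ windows, and at most $k_0+\mathcal O(N^2c^{-1}\log(nmH/c))$ iterations are not quiet.*

*Proof.* We use $\log(1+c)\ge c/2$. Since $\log t_k\ge(1+c)^{k-k_0}\log2$ for $k\ge k_0$, the first two conditions exclude an initial block of $k_0+\mathcal O(c^{-1}\log(2H/c))$ iterations.

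An interval $[y,y^B]$ excludes those $k>k_0$ with $t_k^2\ge y$ and $t_{k-1}^{c/2}\le y^B$. These indices are consecutive. If $k<k'$ are two of them, then
$$(1+c)^{k'-1-k}\le\frac{\log t_{k'-1}}{\log t_k}\le\frac{4B}c.$$
Each interval of the cover therefore excludes one block of $\mathcal O(c^{-1}\log(B/c))$ iterations. ∎

Now fix a window with first iteration $k_1$, and put $\theta=t_{k_1-1}^{c/2}\ge16H$. Every $j$ in the window satisfies $t_j\ge\theta^2t_{j-1}$, and hence
$$w_j\ge8\theta\,t_{j-1}.\tag{3}$$
The intervals $[t_{k-1}^{c/2},t_k^2]$ of consecutive iterations overlap. Therefore, for every $j$ in the window,
$$\text{no ratio of two gaps lies in }[\theta,t_j^2].\tag{4}$$

A *comparison* consists of a state $s$ and two distinct actions $a,b$. For a comparison, write
$$d_j=Q^{\pi_j}(s,b)-Q^{\pi_j}(s,a),\qquad D_k=\sum_{j=0}^kw_jd_j.$$
Property (4) controls the terms $d_j$. It does not control their sum, which can have any magnitude because of cancellation among older terms. To handle this, we say that the comparison is *reset* at an iteration $j$ of the window if
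$$d_j\ne0\quad\text{and}\quad|D_{j-1}|\le\tfrac12w_j|d_j|.$$
This does not depend on the order of $a$ and $b$. The next lemma shows that one reset rules out cancellation for the rest of the window.

**Lemma 6.3.** *Suppose that a comparison is reset at $j_0$, and that $k\ge j_0$ lies in the same window. Then there is a $j\in[j_0,k]$ with $d_j\ne0$ and*
$$\tfrac13w_j|d_j|\le|D_k|\le2w_j|d_j|.$$

*Proof.* Let $i<j$ lie in the window, with $d_i,d_j\ne0$. By (4), either $|d_i|<\theta|d_j|$ or $|d_i|>t_j^2|d_j|$. By (3), the first case gives $w_j|d_j|\ge8w_i|d_i|$, and the second gives $w_i|d_i|\ge8w_j|d_j|$. Thus any two nonzero terms in the window differ in magnitude by a factor of at least $8$.

Write $D_k=D_{j_0-1}+\sum_{i=j_0}^kw_id_i$, and let $w_jd_j$ be the term of the sum with the largest magnitude. The other terms contribute at most $w_j|d_j|/7$ in absolute value. The reset gives $|D_{j_0-1}|\le w_j|d_j|/2$, and the claim follows. ∎

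We can now derive the contractive recursion. Its target is a later iterate, because an old $Q$-function may keep an optimal action out of use for the entire window.

**Lemma 6.4.** *Let $k<K$ lie in one window. Suppose that no comparison has its first reset of that window in $[k,K]$. Then*
$$\|V^{\pi_K}-V^{\pi_{k+1}}\|_\infty\le\Big(1-\frac1{2H}\Big)\|V^{\pi_K}-V^{\pi_k}\|_\infty.$$

*Proof.* Let $E=\|V^{\pi_K}-V^{\pi_k}\|_\infty$. By Lemma 2.1,
$$0\le Q^{\pi_j}-Q^{\pi_i}\le\gamma E\,\mathbf 1,\qquad k\le i\le j\le K.\tag{5}$$
Suppose that $V^{\pi_K}(s)-V^{\pi_{k+1}}(s)>(1-\frac1{2H})E$ at some state $s$. Let $a=\pi_{k+1}(s)$ and $b=\pi_K(s)$, and define $d_j$ and $D_j$ accordingly. By (5),
$$V^{\pi_K}(s)-V^{\pi_{k+1}}(s)=Q^{\pi_K}(s,b)-Q^{\pi_{k+1}}(s,a)\le\min\{d_k,d_K\}+\gamma E.$$
Hence $\min\{d_k,d_K\}>E/(2H)\ge0$, and in particular $a\ne b$. Inequality (5) also gives $|d_i-d_j|\le E$ for $i,j\in[k,K]$, so
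$$|d_j|\le3H\min\{d_k,d_K\},\qquad k\le j\le K.\tag{6}$$
Since $a$ is chosen by $\pi_{k+1}$ and $b$ is chosen by $\pi_K$, the update (1) implies
$$D_k\le0\le D_{K-1}.\tag{7}$$

Combining (7), (6), and (3), we obtain
$$0\le D_{K-1}\le D_{K-1}-D_k\le3Ht_{K-1}d_K\le\tfrac12w_Kd_K.$$
The comparison is therefore reset at $K$. By hypothesis, its first reset in the window occurs before $k$. Lemma 6.3 then provides a $j\le k-1$ in the window with $d_j\ne0$ and
$$\tfrac13w_j|d_j|\le|D_{k-1}|\le2w_j|d_j|.$$
On the other hand, (7) and (6) give
$$w_kd_k\le-D_{k-1}\le D_{K-1}-D_{k-1}\le3Ht_{K-1}d_k.$$
By (3), we have $128H\le w_j\le t_{k-1}\le w_k/(8\theta)$. The last two displays thus yield
$$4\theta\le\frac{w_k}{2w_j}\le\frac{|d_j|}{d_k}\le\frac{9Ht_{K-1}}{w_j}\le t_K^2.$$
Both $|d_j|$ and $d_k$ are gaps, so this contradicts (4). ∎

*Proof of Theorem 4.2.* Remove from each window the iterations at which some comparison has its first reset of that window. At most $n\binom m2$ iterations are removed, and the rest of the window splits into at most $nm^2$ runs of consecutive iterations.

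Let $[k',K]$ be a finite initial part of one such run. Define
$$e_k=V^{\pi_K}-V^{\pi_k}\ge0,\qquad\phi(s,a)=V^{\pi_K}(s)-Q^{\pi_K}(s,a),\qquad k^*=\lfloor2H\log H\rfloor+1.$$
The Bellman equations give
$$\phi(s,\pi_k(s))=e_k(s)-\gamma\sum_{s'}p(s'\mid s,\pi_k(s))\,e_k(s').$$
Suppose that $e_k\ne0$, and let $s$ maximize $e_k$. Then $\phi(s,\pi_k(s))\ge\|e_k\|_\infty/H$. For $k+k^*\le j\le K$, Lemma 6.4 gives
$$\phi(s,\pi_j(s))\le\|e_j\|_\infty\le e^{-k^*/(2H)}\|e_k\|_\infty<\|e_k\|_\infty/H.$$
Hence the action $\pi_k(s)$ is not used at $s$ during $[k+k^*,K]$.

Applying this at $k',k'+k^*,k'+2k^*,\dots$ produces distinct state-action pairs. Therefore $e_k=0$ for all $k\in[k'+nmk^*,K]$. By Lemma 2.1, at most $nmk^*+1$ indices $k\in[k',K]$ satisfy $\pi_{k+1}\ne\pi_k$. This bound does not depend on $K$, so it holds for the whole run, even if the run is infinite.

Including the removed iterations, the quiet iterations account for at most
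$$(N+2)\,nm^2\,(nmk^*+2)=\mathcal O(n^4m^4H\log(2H))$$
policy changes. Every other iteration accounts for at most one, and Lemma 6.2 completes the proof. ∎

## 7 Conclusion

The two smoothings in DSPI have opposite effects on the path of the policies. Averaging alone can make the path exponentially long at any discount factor, and doubly exponential growth of the weights is the threshold at which this stops. Entropy regularization restores a polynomial bound under ordinary geometric weights.

Several questions remain. We have not optimized the exponents in Theorem 4.2, and Corollary 4.3 does not classify schedules that oscillate between its two regimes. Our lower bound also relies on very small transition probabilities. It would be interesting to know whether dual-averaged PI with a constant stepsize visits polynomially many policies on deterministic MDPs with a fixed discount factor.

# Appendices

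## A Proof of Lemma 6.1

Regard the $N$ numbers $\mathcal R(s,a)$ and $\gamma p(s'\mid s,a)$ as variables. The *norm* of a polynomial is the sum of the absolute values of its coefficients, and it is submultiplicative. Set
$$r=2n+2,\qquad J=N+2,\qquad\Gamma=Jr,\qquad B=\Gamma^J+1.$$
Then $\log B=\mathcal O(N\log(nm))$.

**Step 1: Ratios of Gaps Are Small Rational Functions.** Let $\pi$ be deterministic, with transition matrix $P_\pi$ and reward vector $\mathcal R_\pi$, and let $Z_\pi=\det(I-\gamma P_\pi)\ne0$. The Schur complement formula gives
$$Z_\pi\big(Q^\pi(s,b)-Q^\pi(s,a)\big)=\det\begin{pmatrix}I-\gamma P_\pi&-\mathcal R_\pi\\ \gamma\big(p(\cdot\mid s,b)-p(\cdot\mid s,a)\big)^\top&\mathcal R(s,b)-\mathcal R(s,a)\end{pmatrix}.$$
Every entry is an integer polynomial of degree at most $1$ and norm at most $2$. A determinant of order $j$ with such entries has degree at most $j$ and norm at most $(2j)^j$. Hence every $y\in\mathcal Y$ is the value, at the given MDP, of a quotient $f/g$ of integer polynomials of degree at most $r$ and norm at most $r^r$, where $g$ does not vanish at that MDP.

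**Step 2: Any $J$ Ratios Satisfy a Relation with Coefficients $0$ and $\pm1$.** Take $y_1,\dots,y_J\in\mathcal Y$, represented by $f_i/g_i$. For $\omega\in\{0,\dots,B-1\}^J$, let
$$F_\omega=\prod_{i=1}^Jf_i^{\omega_i}g_i^{B-1-\omega_i}.$$
Each $F_\omega$ has degree less than $\Gamma B$ and norm at most $r^{\Gamma B}$.

Consider the sums of the $F_\omega$ over subsets of the indices. They are all supported on a fixed set of at most $(\Gamma B)^N$ monomials. Each coefficient takes one of at most
$$2B^Jr^{\Gamma B}+1\le2^{2+JB+\Gamma B\log_2r}\le2^{\Gamma^2B}$$
values. The number of possible sums is thus at most $2^{\Gamma^JB^{J-1}}$, which is less than the number $2^{B^J}$ of subsets. Two distinct subsets therefore have the same sum.

Subtract these two sums, evaluate at the MDP, and divide by $\prod_ig_i^{B-1}$. We obtain
$$\sum_\omega\chi_\omega\,y_1^{\omega_1}\cdots y_J^{\omega_J}=0,\qquad\chi_\omega\in\{0,\pm1\}\text{ not all zero}.\tag{8}$$

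**Step 3: The Cover.** Suppose that $y_{i+1}\ge y_i^B$ for $1\le i<J$. Since $y_1\ge2$, induction gives $y_i\ge2\prod_{j<i}y_j^{B-1}$. List the monomials in (8) in increasing order of $\sum_i\omega_iB^{i-1}$. Each is then at least twice its predecessor, so each exceeds the sum of all earlier ones. This contradicts (8).

Now let $y_1$ be the least element of the finite set $\mathcal Y$, and let $y_{i+1}$ be its least element above $y_i^B$, for as long as such elements exist. By the preceding paragraph, at most $J-1=N+1$ elements are chosen. The intervals $[y_i,y_i^B]$ cover $\mathcal Y$. ∎

## B Proof of Theorem 4.4

Throughout this appendix, $t_k=(1-\beta)^{-k}$ and $\alpha_k=\alpha_0w_k$.

### B.1 The Upper Bound

Define
$$\varepsilon_k=\|V^*-V^{\pi_k}\|_\infty,\qquad M_k=\log m+\gamma\sum_{j=0}^k\alpha_j\varepsilon_j,\qquad E_k=\frac{M_k}{\alpha_0t_k},\qquad\rho_k=\frac{\varepsilon_{k+1}}{E_k}.$$
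These definitions give
$$\alpha_{k+1}\varepsilon_{k+1}=\frac\beta{1-\beta}\,\rho_kM_k.\tag{9}$$

We begin with the contractive recursion of Nanda and Chen (2026). The entries of $Q^*-\bar Q_{k+1}$ lie between $0$ and $E_k-(\log m)/(\alpha_0t_k)$. By Lemma 2.1 and (1),
$$V^{\pi_{k+1}}(s)\ge\pi_{k+1}(s)^\top\bar Q_{k+1}(s)\ge\max_a\bar Q_{k+1}(s,a)-\frac{\log m}{\alpha_0t_k}\ge V^*(s)-E_k.$$
Hence $\rho_k\le1$, and
$$E_{k+1}=(1-\beta)E_k+\gamma\beta\varepsilon_{k+1}\le e^{-\beta/H}E_k.\tag{10}$$

Next, we show that an action contributes substantially to $\rho_k$ only while its optimality gap is comparable to $E_k$. For a suboptimal pair $(s,a)$, let
$$x_k(s,a)=\frac{V^*(s)-Q^*(s,a)}{E_k}.$$
Comparing $a$ with an optimal action in the softmax gives $\pi_{k+1}(a\mid s)\le\exp(M_k(1-x_k))$. We have $M_k\ge\log2$, and $x^22^{1-x}\le3$ for $x\ge1$. Therefore
$$\pi_{k+1}(a\mid s)\,x_k\le3\min\{x_k,1/x_k\}.$$
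Every policy satisfies $\|V^*-V^\pi\|_\infty\le H\max_s\sum_a\pi(a\mid s)(V^*(s)-Q^*(s,a))$, so
$$\rho_k\le3H\sum_{(s,a)\text{ suboptimal}}\min\{x_k(s,a),1/x_k(s,a)\}.$$
By (10), each $x_k(s,a)$ grows by a factor of at least $e^{\beta/H}$ per iteration. Treating the indices with $x_k\le1$ and $x_k>1$ separately, we obtain for every $A\ge1$ that
$$\sum_{k=0}^\infty\min\{1,A\rho_k\}\le2nm\sum_{j=0}^\infty\min\{1,3HAe^{-j\beta/H}\}\le\frac{2nmH}\beta\log(23HA).\tag{11}$$

We use (11) twice. First, (9) gives $M_{k+1}\le M_k\exp(\beta\rho_k/(1-\beta))$. Taking $A=1$ in (11) shows that
$$\sup_kM_k\le M_*:=(\log m+\alpha_0H)(23H)^{2nmH/(1-\beta)}.$$

Second, let $q_a=V^*(s)-Q^{\pi_k}(s,a)\ge0$. Then $\pi_{k+1}(a\mid s)$ is proportional to $\pi_k(a\mid s)e^{-\alpha_kq_a}$, and these weights sum to at most one. Hence
$$\pi_k(a\mid s)-\pi_{k+1}(a\mid s)\le\alpha_k\pi_k(a\mid s)q_a.$$
Summing the positive parts gives $\frac12\|\pi_{k+1}(s)-\pi_k(s)\|_1\le\alpha_k\varepsilon_k$. By (9), and by (11) with $A=M_*/(1-\beta)$,
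$$\mathsf L\le1+\sum_{k=0}^\infty\min\{1,\alpha_{k+1}\varepsilon_{k+1}\}\le1+\frac{2nmH}\beta\log\frac{23HM_*}{1-\beta}.$$
Substituting $M_*$ proves part 1. ∎

### B.2 The Lower Bound

NPG starts from the uniform policy, so we can no longer choose $\pi_0$. We add one state, which makes the initial choices at states $1,\dots,\ell$ negligible.

**Parameters.** Let $K=\lceil C_1\ell^22^\ell\rceil$ and $\Lambda=\Lambda_K=1+K\beta/(1-\beta)$. Put
$$A_i=8\cdot3^i,\qquad\kappa=2A_\ell\Lambda,\qquad\lambda=\kappa^{2\ell+2},\qquad\delta=\lambda^{-2^{\ell+1}},\qquad\epsilon=\frac{\log2}{\alpha_0\gamma^{\ell+1}}.$$
We have $\log(1/\delta)=\mathcal O(\ell2^\ell(\ell+\log\Lambda))$, while $\log t_K=K\log(1/(1-\beta))$. A sufficiently large $C_1=C_1(\beta)$ therefore ensures $t_K\ge\delta^{-2}$ for all $\ell$. A sufficiently large $C=C(\beta,\gamma)$ in the theorem then ensures $\epsilon\le\delta^2/2$. In particular, $8\Lambda\epsilon\le\delta$.

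**The MDP.** We use the description by costs from Section 5, with an extra state $*$ placed before state $0$. Let $v=H-V^\pi(*)$ and $\hat u_i=\gamma^{-(i+1)}(H-V^\pi(i))$ be the normalized costs-to-go, and define $u_i=\hat u_i-v/2$. Let $g_0=\delta\lambda^{-2^\ell}$, and define $g_1,\dots,g_\ell$ by the recursion in (2). The choices are as follows:

- state $*$ chooses between $1$ and $0$;
- state $0$ chooses between $\delta$ and $v$;
- state $i\ge1$ chooses between $u_{i-1}+v/2$ and $g_{i-1}+v/2$.

These expressions are admissible, because
$$b+\sum_jp_ju_j+\frac v2=b+\sum_jp_j\hat u_j+\Big(1-\sum_jp_j\Big)\frac v2.$$
In normalized costs, the regularizer at every state takes values in $[0,\epsilon]$. At a state $i\ge1$, the common term $v/2$ does not affect the update. Lemma 5.1 can thus be applied there with $q=(u_{i-1},g_{i-1})$ and $y=u_i$, once tameness is verified.

**States $*$ and $0$.** Let $W$ be the total of $v$. We have $v(0)=1/2$. Lemma 5.1 gives $t_{k-1}v(k)\le\epsilon$ for $k\ge1$, and $1/2\le W(k)\le1/2+\Lambda\epsilon$. Hence $v$ is $1$-tame.

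At state $0$, we have $C_{\min}(k)=\min\{\delta t_k,W(k)\}\in[\delta,1]$ and $\hat u_0(0)=\delta/2+1/4$, so $u_0(0)=\delta/2$. For $k\ge1$, we have $\hat u_0(k)\ge\min\{\delta,v(k)\}=v(k)$, so $u_0(k)\ge0$. Subtracting $W(k)/2$ from the bounds in Lemma 5.1(3) gives
$$\tfrac14C_{\min}(k)\le C_{\min}(k)-\tfrac\delta2-2\Lambda\epsilon\le U_0(k)\le2\Lambda.$$
By Lemma 5.1(2), $t_{k-1}u_0(k)\le2C_{\min}(k-1)\le8U_0(k-1)$, so $u_0$ is $A_0$-tame. Moreover,
$$\tfrac18\le U_0(k)\le2\Lambda\quad\text{whenever }\delta t_k\ge1.\tag{12}$$

**States $1,\dots,\ell$.** Let $F_i(k)=\min\{U_i(k),G_i(k)\}$. We claim that $u_i$ and $g_i$ are $A_i$-tame, that $u_i(0),g_i(0)\le\delta$, and that
$$F_i(k)\ge\lambda^{-(2^\ell-2^{\ell-i})}F_0(k).\tag{13}$$
These assertions hold for $i=0$. We always have $F_0(k)\ge\delta\lambda^{-2^\ell}$, and (12) gives $F_0(k)\ge\lambda^{-2^\ell}$ when $\delta t_k\ge1$. Hence (13) implies
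$$F_i(k)\ge\delta^2\ge2\epsilon\ \text{ for all }k,\qquad F_i(k)\ge\delta\ \text{ whenever }\delta t_k\ge1.\tag{14}$$

Assume the claim for $i-1$. Then $F_{i-1}(0)\le u_i(0)\le\delta$ and $g_i(0)\le\delta$. Lemma 5.1 and (14) give
$$U_i(k)\ge\tfrac12F_{i-1}(k),\qquad t_{k-1}u_i(k)\le\tfrac32A_{i-1}F_{i-1}(k-1)\le A_iU_i(k-1).$$
By (2), $g_i$ is $A_i$-tame and $G_i(k)\ge\lambda^{-2^{\ell-i}}F_{i-1}(k)$. Since $\lambda\ge2$, this proves the claim for $i$.

When $\delta t_k\ge1$, Lemma 5.1(3) and (14) also give
$$U_i(k)\le\delta+A_i(\Lambda-1)F_{i-1}(k)\le\tfrac\kappa2F_{i-1}(k).$$
The hypotheses of Lemma 5.2 therefore hold at every $k\le K$ with $\delta t_k\ge1$.

**Completing the Proof.** Given $\sigma\in\{\pm1\}^\ell$, let $k$ be the first index with $\delta t_k\ge\lambda^{x_\sigma}$. Since $t_K\ge\delta^{-2}$, we have $1\le k\le K$. By (12),
$$|\zeta_0+2^\ell-x_\sigma|\le|\log_\lambda(\delta t_k)-x_\sigma|+|\log_\lambda U_0(k)|\le2\log_\lambda\kappa.$$
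Lemma 5.2 then yields $\sigma_i\zeta_{i-1}\ge1-(\ell+1)\log_\lambda\kappa=1/2$ for $1\le i\le\ell$.

Thus the larger of $U_{i-1}(k)$ and $G_{i-1}(k)$ is at least $\sqrt\lambda\,F_{i-1}(k)$, and $\sigma_i$ determines which one it is. By Lemma 5.1(1) and (14), $\pi_{k+1}$ gives the corresponding action probability at most $3/(2\sqrt\lambda)\le1/4$.

The $2^\ell$ choices of $\sigma$ therefore give $2^\ell$ iterates, any two of which differ by at least $1/2$ in total variation at some state. Ordering them by time and applying the triangle inequality gives $\mathsf L\ge(2^\ell-1)/2$. ∎
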